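\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\GBP}{\textsf{G-BP}}
\newcommand{\ropt}{\bv{r}^{\mathsf{opt}}}
\newtheorem{fact}{\textbf{Fact}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}

\title{A Short Proof of the Grouped-Backpressure Theorem\\ for Benes Packet Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Grouped-Backpressure algorithm of Huang and Walrand operates a Benes network with at most four queues per switch module. Their main theorem assumes bounded i.i.d.\ arrivals, concave increasing utilities of finite slope, and an initially empty network. It states that the time average expected backlog is finite and that the utility is within an explicit gap of the optimum.

We give a short, self-contained proof of this theorem, with the same constants. Both conclusions come from one property of a random route through the network. The argument needs no capacity theorem, rate allocation or comparison policy. It also avoids a queueing lemma of the original proof that is false as stated.
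\end{abstract}

\section{Introduction}
A packet network that connects many servers needs switches that keep little state. Backpressure control \cite{te,gnt} has strong performance guarantees, but in its standard form every switch keeps a queue for every destination. Huang and Walrand \cite{hw} address this problem for Benes networks with their Grouped-Backpressure (\GBP) algorithm. It merges the flows into two groups, applies backpressure in the first half of the network, and leaves the second half uncontrolled.

We present a simpler proof of their main result \cite[Theorem~2]{hw}. For bounded i.i.d.\ arrivals, concave increasing utilities of slope at most $\beta$, and an empty initial state, the result says that \GBP{} stabilizes the $2^n\times2^n$ network and loses at most $B/V+2^n\beta\eta$ in utility. Here $V$ and $\eta$ are parameters of the algorithm and $B$ is an explicit constant.

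Several works deduce the stability of physical queues from that of virtual ones. \cite{bss} treats per-link FIFO queues driven by shadow queues, using fluid limits. \cite{jjs} combines fluid limits with an induction over the links. \cite{sm} obtains rate stability by a sample path argument. In a different setting, \cite{aqt} shows that greedy service is stable on acyclic networks with regulated injections. In these results, however, the route of a packet is fixed when it enters. Under \GBP, routes are drawn by coins inside the network, and the same coins influence later admissions. The only earlier proof of the \GBP{} theorem that we know is the one in \cite{hw}.

Our proof starts from the probability that a random route uses a given link. This probability depends only on the source in the first half of the network, and only on the destination in the second half. For utility, we add up queue differences along a random route, which removes the need to construct a policy to compare with. For stability, we subtract the virtual regulation backlog from the expected number of packets that will still cross a link. The admissions cancel in this difference, so their dependence on the coins never has to be analyzed.

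The ingredients have clear precedents. The random route and its load calculation are those of Valiant load balancing \cite{vb}. Summing queue differences along paths goes back at least to Awerbuch and Leighton \cite{al}. Counting the packets that still need a link, inductively along an acyclic network, follows \cite{aqt}, and quadratic functions of such workloads are standard, e.g., \cite{km}. From \cite{hw} we keep the drift-plus-penalty framework of \cite{gnt,nml}, the computation of $B$, and the deterministic queue bounds for the first half. Everything we use is proved below.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:benes} describes the network and its random routes. Section~\ref{sec:idea} explains the idea of the proof and introduces the queues. Section~\ref{sec:gbp} states the algorithm and the theorem, and compares the two proofs. Section~\ref{sec:conclusion} concludes. The proofs are in Appendices A--C.

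\section{System model}\label{sec:model}
We use the model of \cite{hw}. A Benes network joins $2^n$ input servers, indexed by $s$, to $2^n$ output servers, indexed by $d$. Time is slotted, and a link carries at most one packet per slot. We write $[x]^+=\max(x,0)$, and $\E_t$ for the expectation given the history before slot $t$.

\subsection{Admission control and flow utility}
In slot $t$, flow $(s,d)$ generates $A_{sd}(t)\le A_{\max}$ packets, of which $R_{sd}(t)$ are admitted. The arrivals are i.i.d.\ over slots and independent of the past, so $\E_t[A_{sd}(t)]=\lambda_{sd}$. The rate of the flow is
\[
r_{sd}=\lim_{T\to\infty}\bar r_{sd}(T),\qquad \bar r_{sd}(T)=\frac1T\sum_{t<T}\E[R_{sd}(t)],
\]
where, as in \cite{hw}, the limit is assumed to exist. The total utility is $U(\bv r)=\sum_{s,d}U_{sd}(r_{sd})$. Each $U_{sd}$ is concave and increasing, and $\beta=\max_{s,d}U'_{sd}(0)$ is finite. Hence, for $x,y\ge0$,
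\begin{equation}\label{eq:lip}
U_{sd}(x)-U_{sd}(y)\le\beta[x-y]^+ .
\end{equation}

\subsection{Stability and objective}
A queue with backlog $Q(t)$ is \emph{stable} if
\begin{equation}\label{eq:stable}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[Q(t)]<\infty,
\end{equation}
and a network is stable if each of its queues is. Let $\ropt$ be a rate vector of greatest utility among those achieved by stabilizing policies. All we need to know about it is that
\begin{equation}\label{eq:feasible}
0\le r^{\mathsf{opt}}_{sd}\le\lambda_{sd},\qquad \sum_d r^{\mathsf{opt}}_{sd}\le1,\qquad \sum_s r^{\mathsf{opt}}_{sd}\le1 .
\end{equation}
The first condition holds because $R_{sd}(t)\le A_{sd}(t)$. The other two hold because every server has a single link: a rate above $1$ would make the expected total backlog grow linearly.

\section{Benes network structure and random routes}\label{sec:benes}
\subsection{Construction and labeling}
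The network $\mathbb B_1$ is one switch module with two inputs and two outputs. For $n\ge2$, the network $\mathbb B_n$ consists of two copies of $\mathbb B_{n-1}$ between a left and a right column of $2^{n-1}$ modules each. Left module $k$ is fed by input servers $2k-1$ and $2k$, and it feeds input $k$ of both copies. Right module $k$ is fed by output $k$ of both copies, and it feeds output servers $2k-1$ and $2k$.

Number the columns $1,\dots,2n-1$. The modules in column $n$ are the \emph{partition nodes}. The links leaving the input servers form \emph{layer} $0$, and those leaving column $j$ form layer $j$. Each layer has $2^n$ links. The \emph{division} $c(d)$ of a packet with destination $d$ is ``upper'' if $d\le2^{n-1}$ and ``lower'' otherwise.

A path from a partition node to $d$ must leave its copy of $\mathbb B_{n-1}$ at output $\lceil d/2\rceil$, after which it is forced. Also, $d\le 2^{n-1}$ if and only if $\lceil d/2\rceil\le2^{n-2}$. Induction on $n$ thus gives the following.

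\begin{fact}\label{fact:path}
There is exactly one path from a given partition node to a given output server $d$. It begins with the upper outgoing link of the node if $c(d)$ is upper, and with the lower link otherwise. $\Diamond$
\end{fact}

\subsection{Random routes}
The \emph{random route} from $s$ to $d$ chooses its outgoing link by an independent fair coin in each of columns $1,\dots,n-1$, and then follows the unique path to $d$. For fixed $d$, it is a Markov chain on the links. Let $\pi_{sd}(e)$ be the probability that it uses link $e$.

\begin{lemma}\label{lem:route}
For each link $e$ there is a probability vector $w_e$ on $\{1,\dots,2^n\}$ such that, for all $s$ and $d$,
\[
\pi_{sd}(e)=\begin{cases}w_e(s)&\text{if $e$ is in one of layers $0,\dots,n-1$},\\
w_e(d)&\text{if $e$ is in one of layers $n,\dots,2n-1$}.\end{cases}\qquad\Diamond
\]
\end{lemma}
\begin{IEEEproof}
See Appendix A.
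\end{IEEEproof}

\section{Intuition and key components}\label{sec:idea}
\subsection{The idea}
By Lemma~\ref{lem:route}, random routing loads every link with a weighted average of the loads of the servers. We use this twice. First, rates satisfying (\ref{eq:feasible}) overload no link, and this lets the backpressure weights pay for the source backlogs in the drift. Second, the expected work that admissions bring to a link of the second half is a weighted average of the inputs to the regulation queues defined below. Those queues are bounded and drain at rate $1-\eta$, whereas the link drains at rate $1$.

\subsection{Queue structure}
A link $e$ in layers $0,\dots,n-1$ has one queue $Q_e^c(t)$ for each division $c$. For the link of server $s$ we write $Q_s^c(t)$. Packets admitted in slot $t$ join these server queues at the end of the slot. A link $e$ in layers $n,\dots,2n-1$ has a single FIFO queue $Q_e(t)$.

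Once the transmissions of a slot are decided, each module in columns $1,\dots,n-1$ tosses a fresh fair coin for each division. The arriving packets of that division are queued at the outgoing link that the coin selects. In later columns, a packet is queued at the next link of its unique path. Thus \emph{a transmitted packet takes one step of its random route}. Two packets may share a coin. This causes no difficulty, since we only use linearity of expectation.

For $e$ in layers $0,\dots,n-1$, let $\tilde Q_e^c(t)$ be the time-$t$ backlog of the queue that a division $c$ packet joins after crossing $e$, averaged over the coin. It is the mean of two backlogs, except in layer $n-1$, where it is a single backlog by Fact~\ref{fact:path}. For $e$ in layer $n$, let $Q_e^c(t)$ count the division $c$ packets in $Q_e(t)$, and put $\tilde Q_e^c(t)=0$. The \emph{weight} of a link in layers $0,\dots,n$ is
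\[
W_e(t)=\max_c\big[Q_e^c(t)-\tilde Q_e^c(t)\big]^+ .
\]
A link in layer $n$ carries only one division, so its weight is $Q_e(t)$.

\subsection{The admission and regulation queues}
Fix $0<\eta<1$. The algorithm chooses auxiliary variables $\gamma_{sd}(t)$ and keeps two families of virtual queues:
\begin{align}
H_{sd}(t+1)&=[H_{sd}(t)-R_{sd}(t)]^++\gamma_{sd}(t),\label{eq:H}\\
q_d(t+1)&=[q_d(t)-(1-\eta)]^++\sum_sR_{sd}(t).\label{eq:q}
\end{align}

\subsection{The fictitious system}
In \cite{hw}, decisions are computed in a fictitious copy of the network that ends at column $n$. There, each partition node has one queue per division, drained at unit rate. By Fact~\ref{fact:path}, these two queues have the same arrivals and service as the two physical queues of the node. Starting from an empty state, the fictitious system is therefore just layers $0,\dots,n$ together with the virtual queues, and it needs no separate treatment.

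\section{The Grouped-Backpressure algorithm}\label{sec:gbp}
\subsection{The algorithm and its drift}
Fix $V\ge1$. In each slot, \GBP{} acts as follows.
\begin{itemize}
\item \underline{Auxiliary variables:} $\gamma_{sd}(t)$ maximizes $VU_{sd}(\gamma)-H_{sd}(t)\gamma$ over $0\le\gamma\le A_{\max}$.
\item \underline{Admission:} Let $G_{sd}(t)=H_{sd}(t)-q_d(t)-Q_s^{c(d)}(t)$. Then $R_{sd}(t)=A_{sd}(t)$ if $G_{sd}(t)>0$, and $R_{sd}(t)=0$ otherwise.
\item \underline{Scheduling:} A link $e$ in layers $0,\dots,n-1$ may send only a packet whose division $c$ satisfies $Q_e^c(t)-\tilde Q_e^c(t)=W_e(t)$, and it does send one whenever $W_e(t)>0$. Every other link sends a packet whenever its queue is nonempty.
\end{itemize}
Ties may be broken arbitrarily.\footnote{In \cite{hw}, the actions in the first half are defined as minimizers of the drift bound (22) of that paper. We follow this definition, as their proof does, where the itemized rules there are loosely worded: a negative differential is never served, and each division is compared with its own partition queue.}

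Let $L(t)$ be half the sum of the squared backlogs of the virtual queues and the queues in layers $0,\dots,n$. As in \cite{hw}, set
\[
B=\tfrac12\big[2^n(10n-2)+A_{\max}^2(2^{3n-1}+2^{2n+1}+2^{3n})\big].
\]

\begin{lemma}\label{lem:drift}
Under \GBP, for every slot $t$,
\[
\E_t\big[L(t+1)-L(t)-VU(\bv\gamma(t))\big]\le B-VU\big((1-\eta)\ropt\big).\qquad\Diamond
\]
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\subsection{Performance analysis}
The following is Theorem~2 of \cite{hw}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $V\ge1$ and $0<\eta<1$, and let all queues be empty at $t=0$. Then, under \GBP:
\begin{itemize}
\item[(i)] All data queues and virtual queues are stable. Hence both the physical and the fictitious network are stable.
\item[(ii)] The achieved rate vector $\bv r^{\GBP}$ satisfies
\[
U(\bv r^{\GBP})\ge U(\ropt)-\frac BV-2^n\beta\eta.\qquad\Diamond
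\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\subsection{Discussion of the two proofs}
For part (ii), \cite{hw} invokes the capacity region of the Benes network and builds a symmetric rate allocation by induction. It then introduces an optimization problem over randomized admissions, relates it to $\ropt$ through Carath\'eodory's theorem, and passes to a stationary randomized policy. Here, the telescoping sum (\ref{eq:telescope}) and the elementary conditions (\ref{eq:feasible}) replace all of these steps.

For the second half of the network in part (i), \cite{hw} shows that flows split equally over the partition nodes and computes the average load of each link. It then applies its Lemma~4, which asserts that a queue $Q(t+1)=[Q(t)-1]^++R(t)$ is stable whenever $R(t)$ is bounded and its time average converges almost surely to at most $1-\eta$. That hypothesis gives $Q(t)/t\to0$ \cite[Theorem~2]{neely}, but it does not give (\ref{eq:stable}).

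To see this, let block $k=1,2,\dots$ consist of $k$ slots with $R(t)=2$ followed by $3k$ slots with $R(t)=0$. The average arrival rate tends to $1/2$. After $i\le k$ slots of block $k$, the backlog is at least $i$. So the first $m$ blocks last $2m(m+1)$ slots and contribute at least $\sum_{k\le m}k^2/2\ge m^3/6$ to $\sum_tQ(t)$, and the queue is unstable. Average loads alone therefore cannot prove part (i). The potential (\ref{eq:Phi}) replaces this part of the argument. It uses the boundedness of the regulation queues, which limits bursts as well as rates.

\section{Conclusion}\label{sec:conclusion}
We have proved the stability and utility guarantees of \GBP{} under the assumptions of \cite{hw} and with the same constants. One lemma on random routes leads to both, through a telescoping sum for utility and a one-step drift bound for the uncontrolled queues. The latter also closes a gap in the original stability argument.

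\section*{Appendix A -- Proof of Lemma \ref{lem:route}}
\begin{IEEEproof}
If $e$ is the link of an input or output server, let $w_e$ be the point mass at that server. This settles $n=1$.

For $n\ge2$, any other link $e$ belongs to a copy of $\mathbb B_{n-1}$, where its layer number is smaller by one. So it lies in the same half of the copy as of $\mathbb B_n$. Let $w'_e$ be its vector in the copy, given by induction. The route enters this copy with probability $1/2$, and it is then the random route from $\lceil s/2\rceil$ to $\lceil d/2\rceil$. Hence $w_e(x)=\frac12w'_e(\lceil x/2\rceil)$ has the required property, and its entries sum to $1$.
\end{IEEEproof}

\section*{Appendix B -- Proof of Lemma \ref{lem:drift}}
\begin{IEEEproof}
Put $\bv r=(1-\eta)\ropt$. We omit the argument $t$, and sums over $e$ range over layers $0,\dots,n$.

Hold the backlogs fixed. Let $e_0,\dots,e_n$ be the first links of a random route from $s$ to $d$, and let $c=c(d)$. For $j<n$, the conditional mean of $Q^c_{e_{j+1}}$ given $e_j$ is $\tilde Q^c_{e_j}$, while $\tilde Q^c_{e_n}=0$. Averaging over the route, we get
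\begin{equation}\label{eq:telescope}
Q_s^{c}=\E\Big[\sum_{j=0}^n\big(Q^c_{e_j}-\tilde Q^c_{e_j}\big)\Big]\le\sum_e\pi_{sd}(e)W_e .
\end{equation}
By Lemma~\ref{lem:route}, $\sum_{s,d}r_{sd}\pi_{sd}(e)$ is a weighted average of the row sums or of the column sums of $\bv r$. It is thus at most $1$, by (\ref{eq:feasible}). Multiplying (\ref{eq:telescope}) by $r_{sd}$ and summing gives
\begin{equation}\label{eq:pay}
\sum_eW_e\ge\sum_{s,d}r_{sd}Q_s^{c(d)} .
\end{equation}

Next, each backlog $x$ in $L$ is updated to $[x-b]^++a$, where $a$ is its input and $b$ its service. For a data queue, we let $a$ and $b$ count the packets actually received and sent. The square of $x$ grows by at most $a^2+b^2+2x(a-b)$, and $a$ and $b$ are bounded as follows:
\[
\begin{array}{l|c|c|c}
\text{queues}&\text{number}&a\le&b\le\\\hline
\text{layer }0&2^{n+1}&2^{n-1}A_{\max}&1\\
\text{layers }1,\dots,n&(2n-1)2^n&2&1\\
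H_{sd}&4^n&A_{\max}&A_{\max}\\
q_d&2^n&2^nA_{\max}&1
\end{array}
\]
Adding the rows gives $\sum(a^2+b^2)\le2B$, so $L(t+1)-L(t)\le B+\sum x(a-b)$.

A packet sent over $e$ contributes to $\sum x(a-b)$ the backlog of the queue it joins (nothing if $e$ is in layer $n$), minus the backlog of the queue it leaves. Averaged over the coin, this is $-W_e$. An idle link has $W_e=0$. Collecting the remaining terms, we obtain
\begin{equation}\label{eq:drift}
\E_t\big[L(t+1)-L(t)-VU(\bv\gamma)\big]\le B-\sum_{s,d}\E_t\big[VU_{sd}(\gamma_{sd})-H_{sd}\gamma_{sd}+R_{sd}G_{sd}\big]-(1-\eta)\sum_dq_d-\sum_eW_e .
\end{equation}
By (\ref{eq:feasible}), we have $0\le r_{sd}\le\lambda_{sd}\le A_{\max}$ and $\sum_sr_{sd}\le1-\eta$. With the rules of \GBP, this gives
\begin{align*}
VU_{sd}(\gamma_{sd})-H_{sd}\gamma_{sd}&\ge VU_{sd}(r_{sd})-H_{sd}r_{sd},\\
\E_t[R_{sd}G_{sd}]=\lambda_{sd}[G_{sd}]^+&\ge r_{sd}\big(H_{sd}-q_d-Q_s^{c(d)}\big),\\
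(1-\eta)q_d&\ge\sum_sr_{sd}\,q_d .
\end{align*}
Insert these three bounds and (\ref{eq:pay}) into (\ref{eq:drift}). All backlog terms cancel, leaving $B-VU(\bv r)$.
\end{IEEEproof}

\section*{Appendix C -- Proof of Theorem \ref{thm:main}}
\begin{IEEEproof}
(\textbf{Part A -- stability}) Let $K=V\beta+(2^n+1)A_{\max}$.

$\bullet$ (Virtual queues and layers $0,\dots,n$) If $H_{sd}(t)>V\beta$, then $\gamma_{sd}(t)=0$ by (\ref{eq:lip}). Hence $H_{sd}(t)\le V\beta+A_{\max}$ at all times. Flow $(s,d)$ admits packets only when $q_d$ and $Q_s^{c(d)}$ are both below $H_{sd}$, and each of these queues receives at most $2^nA_{\max}$ packets per slot. So the virtual queues and the queues in layer $0$ never exceed $K$.

Suppose the queues in layer $j<n$ never exceed $M$. A division $c$ packet crosses a link $e$ of this layer only if $\tilde Q_e^c\le Q_e^c\le M$. The queue it joins then holds at most $2\tilde Q_e^c\le2M$ packets, and it receives at most two. So the queues in layer $j+1$ never exceed $2M+2$. By induction, layers $0,\dots,n$ are bounded, and therefore stable.

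$\bullet$ (Layers $n+1,\dots,2n-1$) We continue by induction on the layer. Fix a link $e$, let $N(t)$ be the total backlog in the earlier layers, and assume that $N(t)$ satisfies (\ref{eq:stable}).

Define the \emph{mass} of a packet as the probability that its random route, started at the link where it now waits, uses $e$. The mass is $1$ at $e$, at most $1$ in earlier layers, and $0$ elsewhere. Let $P(t)$ be the total mass in the network. It changes in three ways:
\begin{itemize}
\item A newly admitted packet with destination $d$ adds mass $w_e(d)$, by Lemma~\ref{lem:route}.
\item A packet that crosses $e$ loses mass $1$. This happens exactly when $Q_e(t)>0$.
\item A packet that crosses any other link takes one step of its random route, so its expected mass is unchanged.
\end{itemize}
Therefore,
\begin{equation}\label{eq:mass}
\E_t[P(t+1)-P(t)]=\sum_{s,d}w_e(d)\,\E_t[R_{sd}(t)]-\mathbf 1\{Q_e(t)>0\}.
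\end{equation}
Now define
\begin{equation}\label{eq:Phi}
\Phi(t)=P(t)+\sum_dw_e(d)\big(K-q_d(t)\big).
\end{equation}
Since $w_e$ is a probability vector and $0\le q_d(t)\le K$,
\begin{equation}\label{eq:sandwich}
Q_e(t)\le\Phi(t)\le Q_e(t)+N(t)+K .
\end{equation}
By (\ref{eq:q}), $q_d(t+1)-q_d(t)\ge\sum_sR_{sd}(t)-(1-\eta)$. When we combine this with (\ref{eq:mass}), the admissions cancel:
\[
\E_t[\Phi(t+1)-\Phi(t)]\le\mathbf 1\{Q_e(t)=0\}-\eta .
\]
Only boundedly many packets move or are admitted in a slot, so $|\Phi(t+1)-\Phi(t)|\le C$ for some constant $C$. Also, $\Phi(t)\mathbf 1\{Q_e(t)=0\}\le N(t)+K$ by (\ref{eq:sandwich}). Hence
\[
\E_t\big[\Phi(t+1)^2-\Phi(t)^2\big]\le C^2+2\big(N(t)+K\big)-2\eta\,\Phi(t).
\]
Take expectations and sum over $t<T$. Using $\Phi(0)=K$ and $Q_e(t)\le\Phi(t)$, we get
\[
\frac{2\eta}T\sum_{t<T}\E[Q_e(t)]\le\frac{K^2}T+C^2+2K+\frac2T\sum_{t<T}\E[N(t)] .
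\]
The right side is bounded in $T$, so $Q_e$ is stable. This proves (i).

(\textbf{Part B -- utility}) Let $\bar{\bv\gamma}(T)=\frac1T\sum_{t<T}\E[\bv\gamma(t)]$. Take expectations in Lemma~\ref{lem:drift} and sum over $t<T$. Since $L(0)=0\le L(T)$, Jensen's inequality gives
\[
U(\bar{\bv\gamma}(T))\ge U\big((1-\eta)\ropt\big)-\frac BV\ge U(\ropt)-2^n\beta\eta-\frac BV .
\]
The last step uses (\ref{eq:lip}) and $\sum_{s,d}r^{\mathsf{opt}}_{sd}\le2^n$. By (\ref{eq:H}), $\sum_{t<T}(\gamma_{sd}(t)-R_{sd}(t))\le H_{sd}(T)\le K$, so $\bar\gamma_{sd}(T)\le\bar r_{sd}(T)+K/T$. Applying (\ref{eq:lip}) once more, we have for every $T\ge1$
\[
U(\bar{\bv r}(T))\ge U(\ropt)-\frac BV-2^n\beta\eta-\frac{4^n\beta K}T .
\]
Letting $T\to\infty$ proves (ii).
\end{IEEEproof}

\end{document}
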